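# Finite Exactness versus Sparsity in the Region-Dividing Sum-of-Squares Approximations to Robust Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Region-dividing sum-of-squares approximations to robust semidefinite programs are known to converge, even with monomial bases of reduced size. This paper asks when their error becomes zero. Consider a problem with two uncertain parameters, an $m\times m$ constraint of degree $d$, and an attained optimum. If the product of the two interval constraints is admitted as a weight, then bases of degree $4md+3$ give the exact optimal value on every sufficiently fine division. No nondegeneracy condition is needed. For $m\ge6$ and $d\ge2$, the order $md$ is optimal. Sparsity does not help in the worst case: a $6\times6$ constraint with at most 15 monomials requires $d^2/4$ basis monomials, although its Steiner arborescence has $O(d)$ vertices. With $p$ parameters, we construct sparse problems that the full basis solves without division, but that no basis of fewer than $(d/6)^{p/2}$ monomials solves on any division. With three parameters, exactness can fail for every basis.**

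## I. Introduction

A robust semidefinite program (robust SDP) imposes a linear matrix inequality for all values of an uncertain parameter. When the dependence on the parameter is polynomial, the constraint can be replaced by a sum-of-squares (SOS) certificate. The resulting error can be decreased by raising the degree of the certificate [15], or by dividing the parameter region while keeping the degree fixed [7]. The second scheme builds on Oishi's region-dividing approach [10].

Jennawasin [6], using an idea of Oishi and Isaka [11], showed that the monomial bases in this scheme can be very small. It is enough to take the vertices of a rectilinear Steiner arborescence for the support of the constraint, together with their immediate successors. Under strict feasibility and boundedness of the level sets, the error is then at most proportional to the maximum radius of a sufficiently fine division. In the numerical example of [6], both the reduced-size and the full-size bases in fact have error zero.

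In this paper we ask how far asymptotic exactness can be improved to *finite exactness*, that is, to zero error on a finite division. Let $p$ be the number of parameters, $m$ the size of the constraint, and $d$ its degree. The results are as follows.

- For $p=2$, every problem with an attained optimum is solved exactly on all sufficiently fine divisions. Bases of degree $4md+3$ suffice, provided that one product weight is added (Theorem 1).
- For $p=2$, $m\ge6$ and $d\ge2$, degree $\Omega(md)$ and $\Omega(md^2)$ monomials can be necessary, even if the constraint has at most 15 monomials (Theorem 2).
- For growing $p$, the reduced-size bases can be exponentially too small on problems that the full-size bases solve without division (Theorem 3).
- Theorem 1 fails for $p=3$. For $p=2$, its number of subregions cannot be bounded in terms of $m$ and $d$ (Theorem 4).

The closest earlier results concern exact certificates without division. Scheiderer [14] proved that they exist for all nonnegative scalar polynomials on a square. Dritschel, Klep, McCullough and Volčič [3] recently proved a matrix version on compact nonsingular surfaces. Without division, however, the degree cannot be bounded in terms of $m$ and $d$, even for $m=1$ [13]. In arbitrary dimension, the scalar hierarchy is finitely exact under optimality conditions [9], and Huang [5] bounds the required degree in terms of the conditioning of the problem. Quarez [12] studied piecewise certificates for positive definite matrix forms. The new point of Theorem 1 is a degree bound of optimal order that does not depend on the coefficients and covers all degenerate cases.

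Section II fixes the approximate problems. Section III states and proves the results. Section IV gives an explicit example, and Section V concludes.

We write $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$ and identify a monomial basis with its finite set of exponents $U\subset\mathbb Z_+^p$. The set $U_D$ consists of all exponents of total degree at most $D$. Degree means total degree unless stated otherwise. A *box* is a product of compact intervals of positive length. The relations $A\succeq O$ and $A\succ O$ denote positive semidefiniteness and definiteness.

## II. Preliminaries

### A. Sum-of-squares polynomial matrices

For a box $R=\prod_i[\underline\theta_i,\overline\theta_i]$, put
$$g_i=(\theta_i-\underline\theta_i)(\overline\theta_i-\theta_i),\qquad g_I=\prod_{i\in I}g_i\quad(I\subseteq\{1,\dots,p\}).$$
Let $T_U(R)$ be the set of finite sums
$$\sum_j g_{I_j}\,q_j^{\mathrm T}q_j, \tag{1}$$
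where each $q_j$ is a row of $m$ polynomials with exponents in $U$. Let $Q_U(R)$ be the subset obtained by requiring $|I_j|\le1$. Membership in either set is an SDP constraint, with one Gram matrix for each weight $g_I$.

We use the following theorem of Fernando, Ruiz and Scheiderer.

**Proposition 1** [4]: Let $k$ be a formally real field. Suppose that a symmetric matrix over $k[t]$ is positive semidefinite at every point of every real closed extension of $k$. Then it is a finite sum of matrices $q^{\mathrm T}q$, where the rows $q$ have entries in $k[t]$.

### B. A robust SDP and its SOS approximations

Let $\Theta\subset\mathbb R^p$ be a box. Let $F(x,\theta)$ be a symmetric $m\times m$ matrix, affine in $x$ and polynomial of degree at most $d$ in $\theta$, where $d\ge1$. We consider
$$\text{minimize } c^{\mathrm T}x\quad\text{subject to } F(x,\theta)\succeq O\ \ \forall\theta\in\Theta, \tag{2}$$
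with optimal value $v_{\rm opt}$.

A *division* $\Delta$ is a collection of $J$ boxes, called subregions, with disjoint interiors and union $\Theta$. Its maximum radius $\overline{\rm rad}\,\Delta$ is half the greatest side length of a subregion. Define
$$P_U(\Delta):\quad\text{minimize } c^{\mathrm T}x\quad\text{subject to } F(x,\cdot)\in Q_U(R)\ \ \forall R\in\Delta,$$
and define $P_U^+(\Delta)$ in the same way with $T_U$ in place of $Q_U$. Then
$$v_{\rm opt}\le\inf P_U^+(\Delta)\le\inf P_U(\Delta).$$
An approximate problem is *exact* if its infimum is $v_{\rm opt}$.

The full-size bases of [7] contain $V_0=\prod_i\{0,\dots,d_i\}$, where $d_i$ is the degree of $F$ in $\theta_i$. A *rectilinear Steiner arborescence* is a tree in $V_0$ that is rooted at the origin, has unit steps in positive coordinate directions as arcs, and contains all exponents of $F$. If $V$ is its vertex set, the reduced-size bases of [6] consist of $V$ and its $p$ unit translates. Their union $U$ satisfies
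$$|U|\le(p+1)|V|. \tag{3}$$
Lower bounds on the error of $P_U^+(\Delta)$ therefore apply to the approximate problem of [6].

### C. Regularity on the projective plane

The degree bound rests on Castelnuovo–Mumford regularity. Let $\mathcal O$ be the structure sheaf of the scheme $\mathbb P^2$ over $\mathbb R$. A coherent sheaf $\mathcal F$ is *$\rho$-regular* if $H^1(\mathcal F(\rho-1))=H^2(\mathcal F(\rho-2))=0$. An extension of two $\rho$-regular sheaves is $\rho$-regular.

**Proposition 2** (Mumford; see [8, Section 1.8]): If $\mathcal F$ is $\rho$-regular, then it is $(\rho+1)$-regular, and $\mathcal F(\rho)$ is generated by its global sections.

We also use three standard facts. We have $H^1(\mathcal O(k))=0$ for all $k$, and $H^2(\mathcal O(k))=0$ for $k\ge-2$. The functor $H^2$ is right exact. A sheaf with finite support has $H^1=H^2=0$.

## III. The Main Results

### A. Finite exactness with two parameters

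**Theorem 1:** Let $p=2$, and suppose that (2) has an optimal solution $x^*$. Then there is $C_1>0$ such that the following hold for every division with $\overline{\rm rad}\,\Delta\le C_1$.

(a) The problem $P_U^+(\Delta)$ is exact for $U=U_{4md+3}$.

(b) If $F(x^*,\cdot)\succeq O$ on a neighborhood of $\Theta$, then $P_U(\Delta)$ is exact for $U=U_{2md+1}$.

*Remark 1:* The assumptions of [6] imply that an optimal solution exists. The set on which $F(x^*,\cdot)$ is singular may contain degenerate points or singular curves, and may be all of $\Theta$.

*Remark 2:* The weight $g_1g_2$ is needed in (a), as the familiar example $\theta_1\theta_2$ on $[0,1]^2$ shows. Suppose that $\theta_1\theta_2=s_0+g_1s_1+g_2s_2$ with SOS polynomials $s_i$ on the subregion containing the origin. The constant and linear terms force $s_i(0)=0$ for all $i$. The quadratic part of the right-hand side is then positive semidefinite, which is a contradiction.

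### B. Lower bounds on the bases and on the division

Every problem constructed below has one decision variable, is strictly feasible, and has bounded level sets. Thus the convergence theorem of [6] applies to all of them.

**Theorem 2:** Let $r,\ell\ge1$ be integers, and put $m=12r-6$ and $d=2\ell$. There is a problem (2) on $\Theta=[0,\frac12]^2$ with the following properties.

(a) The constraint has at most 15 monomials and an arborescence with $|V|\le5\ell+3$. At the optimum it is positive semidefinite on a neighborhood of $\Theta$.

(b) If $P_U^+(\Delta)$ is exact for some division $\Delta$, then
$$|U|\ge\frac{(r\ell)^2}{2r-1}\ge\frac{md^2}{96},\qquad \max_{\alpha\in U}(\alpha_1+\alpha_2)\ge r\ell-1\ge\frac{md}{24}-1 .$$

Padding with zero blocks extends these orders of growth to all $m\ge6$ and $d\ge2$. Hence the worst-case basis degree for finite exactness has order exactly $md$. For each fixed $m\ge6$, the worst-case number of monomials has order exactly $d^2$, both for dense constraints and for constraints with at most 15 monomials.

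The next theorem compares the bases of [6] and [7] directly.

**Theorem 3:** Let $p\ge2$, let $d\ge4$ be even, and put $m=(p+1)(p+2)/2$. There is a problem (2) on $\Theta=[-1,1]^p$ with the following properties.

(a) The constraint has degree $d$ in each parameter, at most $(p+1)(2p+1)$ monomials, and an arborescence with $|V|\le p^2d$.

(b) The problem $P_{V_0}(\{\Theta\})$ is exact.

(c) If $P_U^+(\Delta)$ is exact for some division $\Delta$, then $|U|\ge(d/6)^{p/2}$.

By (3), the reduced-size bases for this arborescence have at most $(p+1)p^2d$ elements. They are therefore never exact when $p\ge3$ is fixed and $d$ is large, or when $d\ge8$ is fixed and $p$ is large.

**Theorem 4:** Let $m=6$ and $d=2$.

(a) There is a problem (2) on $[1,2]^3$ for which $P_U^+(\Delta)$ is not exact for any $U$ and $\Delta$.

(b) There is a family of problems (2) on $[1,2]^2$, with coefficients polynomial in $\delta\in(0,1]$, for which exactness of $P_{U_D}^+(\Delta)$ implies
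$$J\ge c_D\,\delta^{-1/(2D+4)}.$$
Here $c_D>0$ depends only on $D$.

In these examples, an inadequate basis also has a quantitative cost, even with adaptive division.

**Corollary 1:** Take a problem from Theorem 2 or 3 and a basis $U$ that violates one of the stated necessary conditions, or take the problem from Theorem 4(a) and any $U$. Then there are $C,K>0$, depending on the problem and on $U$, such that every division with $J$ subregions satisfies
$$\inf P_U^+(\Delta)-v_{\rm opt}\ge CJ^{-K}.$$

### C. A proof of finite exactness

The main step is to reduce a semidefinite matrix locally to a positive definite affine one.

**Proposition 3:** Let $G(\tau_1,\tau_2)$ be a symmetric $m\times m$ polynomial matrix of degree at most $d$ that is positive semidefinite near the origin. Then there are a polynomial matrix $B$ of degree at most $2md$ and constant symmetric matrices $A_0\succ O$, $A_1$, $A_2$ such that
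$$G=B^{\mathrm T}(A_0+\tau_1A_1+\tau_2A_2)B. \tag{4}$$

The rows of $B$ will come from the module of rows dominated by $G$. Passing to a module on which a semidefinite object becomes strictly positive is an idea familiar from order units [2], and a related step occurs in [3]. Our task is to control the degrees. We begin with a local statement without a degree bound, which follows readily from [4].

**Lemma 1:** If a symmetric polynomial matrix $G(\tau_1,\tau_2)$ is positive semidefinite near the origin, then $G=\sum_jh_jq_j^{\mathrm T}q_j$. Here the $h_j$ and the entries of the rows $q_j$ are rational functions regular at the origin, and $h_j(0)>0$.

*Proof:* After scaling, $G\succeq O$ on $[-1,1]^2$. For $k\ge\deg G$, the polynomial matrix
$$\hat G(a,b)=(1+a^2)^k(1+b^2)^k\,G\Big(\frac{1-a^2}{1+a^2},\frac{1-b^2}{1+b^2}\Big)$$
is even in $a$ and in $b$. It is positive semidefinite on $\mathbb R^2$, and hence over every real closed extension of $\mathbb R$ by Tarski's principle. Proposition 1 over $\mathbb R(a)$ gives $u(a)^2\hat G=\sum_j\hat q_j^{\mathrm T}\hat q_j$, with a polynomial $u\ne0$ and polynomial rows $\hat q_j(a,b)$.

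If $a_0$ is a real root of $u$, all $\hat q_j$ vanish on the line $a=a_0$, and we can cancel $(a-a_0)^2$. So we may assume that $u$ has no real root.

Average the identity over the sign changes of $a$ and $b$. The right-hand side becomes a sum of terms $a^{2i}b^{2j}q(a^2,b^2)^{\mathrm T}q(a^2,b^2)$ with $i,j\in\{0,1\}$. Now substitute $a^2=(1-\tau_1)/(1+\tau_1)$ and $b^2=(1-\tau_2)/(1+\tau_2)$. All scalar factors on both sides are regular and positive at the origin, which proves the claim. ∎

We may assume $G\ne O$. Put $S=\mathbb R[\tau_0,\tau_1,\tau_2]$ and $o=(1:0:0)$, and homogenize $G$ to degree $d$. In inequalities, forms are evaluated at $\tau_0=1$. We write $H\lesssim H'$ if, for some $C>0$, the inequality $H\preceq CH'$ holds near the origin outside the zero set of a nonzero polynomial.

For a symmetric rational matrix $H$ with $O\lesssim H$, let $M(H)\subseteq S^{1\times m}$ be the graded module whose homogeneous elements are the rows $q$ with
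$$q^{\mathrm T}q\lesssim H.$$
Let $M=M(G)$, and let $\mathcal M\subseteq\mathcal O^m$ be the associated sheaf. For homogeneous $s$ and $q$, the definition gives
$$sq\in M,\quad s(o)\ne0\quad\Longrightarrow\quad q\in M. \tag{5}$$

**Lemma 2:** The sheaf $\mathcal M$ is $2md$-regular.

*Proof:* We filter $M$ by Schur complements and bound the regularity of each quotient.

*Step 1: The filtration.* Put $H_0=G$. As long as $H_k$ has rank at least two over the field of rational functions, choose $v\in\mathbb R^m$ with $H_kv\ne0$, as specified in Step 3, and put
$$H_{k+1}=H_k-\frac{H_kvv^{\mathrm T}H_k}{v^{\mathrm T}H_kv}.$$
The rank drops by one. At general points near the origin,
$$z^{\mathrm T}H_{k+1}z=\min_\lambda\,(z+\lambda v)^{\mathrm T}H_k(z+\lambda v).$$
Therefore
$$M(H_{k+1})=\{q\in M(H_k)\mid qv=0\}. \tag{6}$$
If the columns of $Z$ are the first $k$ chosen vectors, the determinant formula for Schur complements gives
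$$z^{\mathrm T}H_kz'=\frac{\det\big([Z\ z]^{\mathrm T}G[Z\ z']\big)}{\det(Z^{\mathrm T}GZ)}.$$
Hence $H_k=(\psi/\chi)\Phi$, where $\psi$ and $\chi$ are coprime forms, the entries of $\Phi$ are forms of one degree without a common factor, and
$$\deg\psi+\deg\Phi\le(k+1)d\le md. \tag{7}$$

*Step 2: The scalar factor.* Factor $\psi$ over $\mathbb R$ as a constant times $\prod\pi^{n_\pi}$. Call an irreducible factor $\pi$ *visible* if it has infinitely many real zeros in every neighborhood of the origin. Define a form and an ideal by
$$\gamma=\prod_{\pi\text{ visible}}\pi^{\lceil n_\pi/2\rceil},\qquad \mathfrak a=\prod_{\pi\text{ not visible}}(\partial_0\pi,\partial_1\pi,\partial_2\pi)^{n_\pi}.$$
The ideal $\mathfrak a$ is generated by forms of one degree $\mu$, and $\deg\gamma+\mu\le\deg\psi$. It has finitely many zeros in $\mathbb P^2(\mathbb C)$, because a reduced plane curve has finitely many singular points. We claim:

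(i) $\gamma$ divides every $q\in M(H_k)$;

(ii) $(\gamma\sigma)^2\lesssim|\psi|$ for every homogeneous $\sigma\in\mathfrak a$.

For (i), let $\pi$ be visible, and let $\pi^jf$ with $\pi\nmid f$ be an entry of a homogeneous $q$. Arbitrarily near the origin, $\pi$ has a real zero at which $f\chi\ne0$. Near such a zero we have $|\pi|^{2j}\le C|\pi|^{n_\pi}$. Thus $2j\ge n_\pi$.

For (ii), it suffices to show that $(\partial_i\pi)^2\lesssim|\pi|$ when $\pi$ is not visible. Such a $\pi$ has no zero in a punctured disk, so it does not change sign near the origin. For $i=1,2$, the claim is Glaeser's inequality $|\nabla f|^2\le Cf$, which holds locally for smooth $f\ge0$. For $i=0$, it then follows from Euler's identity.

*Step 3: The quotients.* Suppose first that $\Phi$ has rank at least two. In $\mathbb P^2(\mathbb C)$, its rank-one locus has dimension at most one and its rank-zero locus is finite. Hence
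$$\{(\tau,v)\in\mathbb P^2(\mathbb C)\times\mathbb C^m\mid\Phi(\tau)v=0\}$$
has dimension at most $m$. We can therefore choose a real $v$ such that the ideal $\mathfrak b$ generated by the entries of $\Phi v$ has finitely many zeros.

By (6), $M(H_k)/M(H_{k+1})$ is isomorphic to the ideal $\mathfrak j=M(H_k)v$. At a general point near the origin, $\Phi$ is positive or negative semidefinite. Since $\Phi$ and $\chi$ are bounded there, $|\psi|\Phi^2\lesssim H_k$. By (ii), the rows of $\gamma\sigma\Phi$ lie in $M(H_k)$ for all $\sigma\in\mathfrak a$. Together with (i), this gives
$$\gamma\mathfrak a\mathfrak b\subseteq\mathfrak j\subseteq(\gamma).$$

At the last step, $\Phi$ has rank one. It is then a constant multiple of $a^{\mathrm T}a$, where $a$ is a row of forms without a common factor. Every element of $M(H_k)$ annihilates the kernel of $a$, so $M(H_k)=\mathfrak ja$ for an ideal $\mathfrak j$. Claims (i) and (ii) give $\gamma\mathfrak a\subseteq\mathfrak j\subseteq(\gamma)$.

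In both cases, division by $\gamma$ identifies the quotient with a shifted ideal $\mathfrak j'(-\nu)$. The ideal $\mathfrak j'$ contains forms of one degree $\mu'$ with finitely many common zeros, and $\nu+\mu'\le md$ by (7).

If $\mu'=0$, then $\mathfrak j'=S$, whose sheaf is $0$-regular. Otherwise $\mathfrak j'$ contains two coprime forms of degree $\mu'$. Their ideal sheaf $\mathcal I$ has the resolution
$$0\to\mathcal O(-2\mu')\to\mathcal O(-\mu')^2\to\mathcal I\to0,$$
so it is $2\mu'$-regular. The sheaf of $\mathfrak j'$ contains $\mathcal I$ with a quotient of finite support, and is therefore $2\mu'$-regular too. Since $\nu+2\mu'\le2md$, all quotients of the filtration are $2md$-regular, and so is $\mathcal M$. ∎

*Proof of Proposition 3:* Put $\rho=2md$. By (5) with $s=\tau_0$, the degree-$\rho$ part of $M$ equals $H^0(\mathcal M(\rho))$. Let the $n$ rows of $B$ be a basis of this space. They generate $\mathcal M(\rho)$ by Lemma 2 and Proposition 2. Let $\mathcal K$ and $\mathcal P$ be the kernel and the image of
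$$\mathcal O^{n\times n}\to\mathcal O(2\rho)^{m\times m},\qquad A\mapsto B^{\mathrm T}AB.$$

*Step 1: A positive solution at $o$.* For small $\varepsilon>0$, we have $G-\varepsilon B^{\mathrm T}B\succeq O$ near the origin. Lemma 1 gives $G-\varepsilon B^{\mathrm T}B=\sum h_jq_j^{\mathrm T}q_j$. Each $q_j$ satisfies $q_j^{\mathrm T}q_j\lesssim G$, so it lies in the stalk $\mathcal M_o$. Thus $q_j=a_jB$ with a row $a_j$ regular at $o$, and
$$G=B^{\mathrm T}A_{\rm loc}B,\qquad A_{\rm loc}=\varepsilon I+\sum_j h_ja_j^{\mathrm T}a_j,\qquad A_{\rm loc}(o)\succ O. \tag{8}$$

*Step 2: Solvability at the other points.* Put $\mathcal N=\mathcal O^m/\mathcal M$. By (5), the closure of every associated point of $\mathcal N$ contains $o$. At every other closed point, real or not, $\mathcal N$ is therefore zero or has depth at least one. By the Auslander–Buchsbaum formula, $\mathcal M$ is locally free outside $o$.

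Outside $o$, we consequently have
$$\mathcal P(-2\rho)=\mathcal M\otimes\mathcal M\subseteq\mathcal O^m\otimes\mathcal M\subseteq\mathcal O^m\otimes\mathcal O^m,$$
and the two successive quotients are locally direct sums of copies of $\mathcal N$. So the closure of every associated point of $\mathcal O(2\rho)^{m\times m}/\mathcal P$ contains $o$. A section of a twist of this quotient that vanishes near $o$ must then vanish everywhere. By (8), the matrix $\tau_0^{2\rho+1-d}G$ is thus a global section of $\mathcal P(1)$.

*Step 3: The sheaf $\mathcal K$ is 1-regular.* The argument is of the kind used for products of ideal sheaves in [16]. Let $\mathcal E$ be the kernel of $\mathcal O^n\to\mathcal M(\rho)$. This map is onto on global sections, so $H^1(\mathcal E)=0$. Also $H^1(\mathcal M(\rho-1))=0$ gives $H^2(\mathcal E(-1))=0$. Thus $\mathcal E$ is 1-regular, and it is a quotient of a sum of copies of $\mathcal O(-1)$.

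The natural complex
$$\mathcal E\otimes\mathcal E\to(\mathcal E\otimes\mathcal O^n)\oplus(\mathcal O^n\otimes\mathcal E)\xrightarrow{\ f\ }\mathcal K\to0$$
is exact outside $o$, because $\mathcal O^n\to\mathcal M(\rho)$ splits locally there. The sheaf $\mathcal E\otimes\mathcal E$ is a quotient of a sum of copies of $\mathcal O(-2)$, and its image in $\ker f$ has a quotient of finite support. Hence $H^2(\ker f)=0$. Since $H^1(\mathcal E)=0$, it follows that $H^1(\operatorname{im}f)=0$.

The sheaf $(\operatorname{im}f)(-1)$ is also a quotient of a sum of copies of $\mathcal O(-2)$, so its $H^2$ vanishes. Thus $\operatorname{im}f$ is 1-regular. So is $\mathcal K$, since $\mathcal K/\operatorname{im}f$ has finite support.

*Step 4: An affine solution.* We have $H^1(\mathcal K(1))=0$. By Step 2, there is a matrix $A'$ of linear forms with $B^{\mathrm T}A'B=\tau_0^{2\rho+1-d}G$. Since $\mathcal K(1)$ is generated by global sections, we can write
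$$A_{\rm loc}-A'=\sum_jf_jK_j$$
in the chart $\tau_0=1$. Here the $f_j$ are regular at $o$, and the $K_j$ are affine matrices with $B^{\mathrm T}K_jB=O$.

The affine matrix $A=A'+\sum_jf_j(o)K_j$ satisfies $B^{\mathrm T}AB=G$ and $A(o)=A_{\rm loc}(o)\succ O$. Its symmetric part gives (4). ∎

*Proof of Theorem 1:* Fix $\theta^*\in\Theta$. Let $I$ be the set of indices $i$ for which $\theta_i^*$ is an endpoint of the $i$th side of $\Theta$. In case (b), take $I=\emptyset$ instead.

For $i\in I$, put $\xi_i=\pm(\theta_i-\theta_i^*)$, with the sign that makes $\xi_i\ge0$ on $\Theta$, and substitute $\xi_i=\tau_i^2$. For $i\notin I$, substitute $\theta_i-\theta_i^*=\tau_i$. This turns $F(x^*,\theta)$ into a matrix $G(\tau)$ that is positive semidefinite near the origin. We obtain (4) with $\deg B\le\rho$, where $\rho=4md$ in case (a) and $\rho=2md$ in case (b).

Choose $\eta>0$ such that $\frac12A_0\pm\eta A_i\succeq O$ for $i=1,2$. We have
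$$A_0+\tau_1A_1+\tau_2A_2=\sum_{i=1}^2\sum_\pm\frac{(\eta\pm\tau_i)^2+(\eta^2-\tau_i^2)}{4\eta^2}\Big(\frac12A_0\pm\eta A_i\Big).$$
So $G$ is a sum of terms $q^{\mathrm T}q$ with $\deg q\le\rho+1$ and terms $(\eta^2-\tau_i^2)q^{\mathrm T}q$ with $\deg q\le\rho$.

Average over the sign changes of the $\tau_i$ with $i\in I$. This expresses $F(x^*,\theta)$ as a sum of terms
$$h_1(\theta_1)h_2(\theta_2)\,q(\theta)^{\mathrm T}q(\theta),\qquad\deg q\le\rho+1.$$
For $i\in I$, the factor $h_i$ is one of $1$, $\xi_i$, $\eta^2-\xi_i$ and $\xi_i(\eta^2-\xi_i)$. For $i\notin I$, it is $1$ or $\eta^2-(\theta_i-\theta_i^*)^2$. All these factors have degree at most two and are nonnegative on a neighborhood of $\theta^*$ in $\Theta$.

Let $R$ be any box in this neighborhood. The Markov–Lukács theorem gives $h_i=\sigma_i+\lambda_ig_i$, where $\sigma_i$ is a sum of squares of affine functions and $\lambda_i\ge0$ is a constant. Hence $F(x^*,\cdot)\in T_{U_{\rho+3}}(R)$. In case (b), a term has at most one nonconstant factor $h_i$, and then $\deg q\le\rho$. In that case $F(x^*,\cdot)\in Q_{U_{\rho+1}}(R)$.

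These neighborhoods cover the compact set $\Theta$. By the Lebesgue number lemma, every subregion of a sufficiently fine division lies in one of them. Then $x^*$ is feasible for the approximate problem. ∎

### D. Proofs of the lower bounds

All examples come from one construction. Let $L(\theta)$ be a nonzero polynomial matrix whose rank is constant on $\Theta$ and less than its number of columns. Let $\kappa>0$ be at most the least nonzero singular value of $L$ on $\Theta$. Consider
$$\text{minimize }x\quad\text{subject to }xI+F_L(\theta)\succeq O\ \ \forall\theta\in\Theta,\qquad F_L=\begin{bmatrix}LL^{\mathrm T}&\kappa L\\ \kappa L^{\mathrm T}&L^{\mathrm T}L\end{bmatrix}. \tag{9}$$
By the singular value decomposition, the eigenvalues of $F_L$ are zero and the numbers $\sigma(\sigma\pm\kappa)$, where $\sigma$ runs over the nonzero singular values of $L$. The feasible set is therefore $[0,\infty)$, and $v_{\rm opt}=0$.

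A certificate on any one box forces polynomial identities, which we can then evaluate outside $\Theta$ and at complex points. This is a matrix analogue of an obstruction used for bad points of nonnegative polynomials; see Benoist [1, Lemma 3.1].

**Lemma 3:** (a) If $F_L\in T_U(R)$ for a box $R\subseteq\Theta$, then
$$\kappa L=\sum_jg_{I_j}a_jb_j \tag{10}$$
for columns $a_j$ and rows $b_j$ with exponents in $U$. Moreover, $b_jz=0$ for every polynomial vector $z$ with $Lz=0$, and $y^{\mathrm T}a_j=0$ for every polynomial vector $y$ with $y^{\mathrm T}L=0$.

(b) If $F_L\notin T_U(R)$ for all boxes $R\subseteq\Theta$, then there are $C,K>0$ such that $\inf P_U^+(\Delta)\ge CJ^{-K}$ for all divisions.

*Proof:* (a) Split the rows in (1) as $q_j=(a_j^{\mathrm T},b_j)$. The off-diagonal block gives (10). If $Lz=0$, the lower diagonal block gives $\sum_jg_{I_j}(b_jz)^2=0$. Hence $b_jz$ vanishes on the interior of $R$, and so identically. The upper diagonal block gives the claim for $a_j$.

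(b) For $h>0$, consider the pairs $(R,x)$ such that $R\subseteq\Theta$ has all sides at least $h$, $0\le x\le1$, and $xI+F_L\in T_U(R)$. Let $u$ be the vector of basis monomials. The matrices $\int_Rg_Iuu^{\mathrm T}$ are uniformly positive definite over these boxes. Integrating the trace of the certificate over $R$ therefore bounds its Gram matrices. Thus the set of pairs is compact.

Let $\varphi(h)$ be the least $x$ that occurs, or $1$ if the set is empty. The function $\varphi$ is positive, nondecreasing and semialgebraic. On any bounded interval it is therefore at least $C'h^K$ for some $C',K>0$.

Some subregion has volume at least $\operatorname{vol}(\Theta)/J$. Each of its sides is at least $1/J$ times the corresponding side of $\Theta$. The bound on $\varphi$ now gives the claim. ∎

By (b), exactness requires a certificate for $F_L$ on at least one box. We derive each necessary condition from such a certificate. **This also proves Corollary 1.**

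For a vector $w$ of three polynomials, let $W$ be the skew-symmetric matrix defined by $Wz=w\times z$. At real points with $w\ne0$, its kernel is spanned by $w$, and both of its nonzero singular values equal $|w|$.

*Proof of Theorem 2:* Put $N=r\ell$ and
$$w=(\theta_1^N-1,\ \theta_2^N-1,\ \theta_1+\theta_2-2)^{\mathrm T}.$$
Write $W=K_0+\theta_1^NK_1+\theta_2^NK_2$, where $K_0$ is affine and $K_1,K_2$ are constant.

We lower the degree by enlarging the matrix. Let $z$ consist of blocks $z_0\in\mathbb R^3$ and $z_{i,k}\in\mathbb R^3$ for $i=1,2$ and $1\le k\le r-1$. Put $z_{i,0}=z_0$. Define the square matrix $L$ of size $3(2r-1)$ by
$$(Lz)_0=K_0z_0+\sum_{i=1}^2\theta_i^\ell K_iz_{i,r-1},\qquad(Lz)_{i,k}=z_{i,k}-\theta_i^\ell z_{i,k-1}.$$
Define polynomial matrices $\Pi$ and $\Pi'$ by
$$(\Pi v)_0=v,\qquad(\Pi v)_{i,k}=\theta_i^{\ell k}v,\qquad\Pi'y=y_0-\sum_{i,k}\theta_i^{\ell(r-k)}K_iy_{i,k}.$$
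Telescoping gives $\Pi'Lz=Wz_0$. Also $L\Pi v=(Wv,0,\dots,0)$. Therefore
$$\Pi'L\Pi=W,\qquad L\Pi w=0,\qquad w^{\mathrm T}\Pi'L=0. \tag{11}$$
The kernel of $L$ is $\Pi\ker W$, which has dimension one near $\Theta$. We take (9) with $\kappa$ strictly below the nonzero singular values on $\Theta$. Then $F_L\succeq O$ on a neighborhood of $\Theta$.

The entries of $L$ involve only $1,\theta_1,\theta_2,\theta_1^\ell,\theta_2^\ell$. Thus $F_L$ has degree $2\ell$ and at most 15 monomials. An arborescence consists of the two axis segments of length $2\ell$, the segment from $(\ell,0)$ to $(\ell,\ell)$, and the vertices $(1,1)$ and $(1,\ell)$. This proves (a).

Now suppose that $F_L\in T_U(R)$. Lemma 3 and (11) give
$$\kappa W=\sum_jg_{I_j}(\Pi'a_j)(b_j\Pi). \tag{12}$$
Each of the rows $q=(\Pi'a_j)^{\mathrm T}$ and $q=b_j\Pi$ satisfies $qw=0$. Its exponents lie in $U+E$, where
$$E=\{(\ell k,0),(0,\ell k)\mid0\le k\le r-1\},\qquad|E|=2r-1.$$

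The matrix $W$ vanishes to exactly first order at $(1,1)$. By (12), one of these rows $q=(q_1,q_2,q_3)$ must be nonzero there. Differentiating $qw=0$ at $(1,1)$ gives $Nq_1+q_3=Nq_2+q_3=0$ at that point. Hence $q_3(1,1)\ne0$.

At every other pair of complex $N$th roots of unity, $w_1=w_2=0$ and $w_3\ne0$, so $q_3=0$. By discrete Fourier inversion, the coefficients of $q_3$ in each residue class of exponents modulo $N$ sum to $q_3(1,1)/N^2\ne0$. Thus $U+E$ meets all $N^2$ residue classes, and $(2r-1)|U|\ge N^2$.

In particular, $U+E$ meets the class of $(-1,-1)$. Every element of $E$ has a zero coordinate, so some element of $U$ has a coordinate at least $N-1$. This proves (b). ∎

*Proof of Theorem 3:* Put $\ell=d/2$ and
$$w_0=p+1-\sum_{i=1}^p\theta_i,\qquad w_i=\theta_i^\ell-1\quad(1\le i\le p).$$
Define $L$ by $(Lz)_{ik}=w_iz_k-w_kz_i$ for $0\le i<k\le p$. Its kernel on $\Theta$ is spanned by $w=(w_0,\dots,w_p)^{\mathrm T}$. We take (9) with a sufficiently small $\kappa$.

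(a) The matrix $L$ involves $2p+1$ monomials, which gives the bound on the support. Take the axis segments of length $2\ell$. From the midpoint of each, add a segment of length $\ell$ in every other positive coordinate direction. Finally add the exponents of $\theta_i\theta_k$ for $i<k$. These vertices carry an arborescence for the support, and their number is at most
$$1+p(p+1)\ell+\tfrac12p(p-1)\le p^2d.$$

(b) Let $\Gamma\subset\mathbb C^p$ be the set of $p$-tuples of $\ell$th roots of unity. The series
$$\frac1{w_0}=\sum_{k\ge0}\frac{(\theta_1+\dots+\theta_p)^k}{(p+1)^{k+1}}$$
converges absolutely on $\Gamma$. Reducing its exponents modulo $\ell$ gives a polynomial $s_0$ that equals $1/w_0$ on $\Gamma$. All $\ell^p$ coefficients of $s_0$, indexed by $\{0,\dots,\ell-1\}^p$, are positive.

The polynomial $1-s_0w_0$ vanishes on $\Gamma$. Division by $w_1,\dots,w_p$ therefore gives $\sum_{i=0}^ps_iw_i=1$, where each $s_i$ has degree at most $\ell$ in each variable.

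Define $X$ by $(Xa)_k=\sum_is_ia_{ik}$, with $a$ extended skew-symmetrically. Then $XLz=z-w\sum_is_iz_i$, so $LXL=L$. Consequently
$$F_L=B^{\mathrm T}(I+\kappa Y)B,\qquad B=\begin{bmatrix}L^{\mathrm T}&O\\O&L\end{bmatrix},\qquad Y=\begin{bmatrix}O&X\\X^{\mathrm T}&O\end{bmatrix}.$$
Write $Y=\sum_{\alpha\in U'}Y_\alpha\theta^\alpha$ with $U'=\{0,\dots,\ell\}^p$. With the spectral norm,
$$\|Y_\alpha\|I+\theta^\alpha Y_\alpha=\frac14\sum_\pm\big((1\pm\theta^\alpha)^2+1-\theta^{2\alpha}\big)\big(\|Y_\alpha\|I\pm Y_\alpha\big).$$
By telescoping, $1-\theta^{2\alpha}$ is a sum of terms $(1-\theta_i^2)\theta^{2\beta}$ with $\beta\in U'$. Hence $I+\kappa Y\in Q_{U'}(\Theta)$ whenever $\kappa\sum_\alpha\|Y_\alpha\|\le1$. Since $B$ has degree at most $\ell$ in each variable, $F_L\in Q_{V_0}(\Theta)$.

(c) Suppose that $F_L\in T_U(R)$. By Lemma 3, every pair $a=a_j$, $b=b_j$ in (10) satisfies
$$\sum_{i=0}^pb_iw_i=0,\qquad w_0a_{12}-w_1a_{02}+w_2a_{01}=0.$$
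On $\Gamma$, these identities give $b_0=a_{12}=0$. Put $D_i=\ell^{-1}\theta_i\,\partial/\partial\theta_i$. Applying $D_1$ to the first identity and $D_2$ to the second gives
$$b_1=-w_0D_1b_0,\qquad a_{01}=-w_0D_2a_{12}\qquad\text{on }\Gamma.$$
The entry of $L$ in row $(0,1)$ and column $1$ is $w_0$. Thus (10) yields
$$\kappa s_0=\sum_jg_{I_j}\,(D_2a_{j,12})(D_1b_{j,0})\qquad\text{on }\Gamma.$$
The operators $D_i$ introduce no new exponents. The exponents on the right therefore lie in $\{0,1,2\}^p+U+U$.

Monomials in distinct residue classes modulo $\ell$ are linearly independent on $\Gamma$, and $s_0$ involves every class. Hence $3^p|U|^2\ge\ell^p$, as required. ∎

*Proof of Theorem 4:* In both parts, take (9) with $L=W$ and $\kappa=1$.

(a) Let $w=(\theta_1,\theta_2,\theta_3)^{\mathrm T}$. Every polynomial row $q$ with $qw=0$ vanishes at the origin. The right-hand side of (10) would therefore vanish to second order there. This is impossible, since $W$ is linear and nonzero.

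(b) Let $w=(\theta_1,\theta_2,\delta)^{\mathrm T}$, and suppose that $P^+_{U_D}(\Delta)$ is exact. Some subregion $R$ has both sides at least $h=1/J$. The compactness argument in Lemma 3(b) shows that $F_L$ has a certificate (1) on $R$.

On the concentric square of side $h/2$, all weights are at least $h^4/256$, while $\operatorname{tr}F_L=4|w|^2\le36$. Hence $\sum_j|q_j|^2\le Ch^{-4}$ there. Rescale this square to a fixed one and use the equivalence of norms on polynomials of degree at most $D$. It follows that the sum of the squares of all coefficients of all $q_j$ is at most $C_Dh^{-2D-4}$.

The linear terms of $w^{\mathrm T}a_j=0$ and $b_jw=0$ give
$$a_{j,1}(0)=-\delta\,\partial_1a_{j,3}(0),\qquad b_{j,2}(0)=-\delta\,\partial_2b_{j,3}(0).$$
Evaluate the $(1,2)$ entry of (10) at the origin. Since $W_{12}=-\delta$ and $|g_I(0)|\le16$, the Cauchy–Schwarz inequality gives
$$\delta\le16\,C_D\,\delta^2J^{2D+4}.$$
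This is the claimed bound. ∎

## IV. Example

We spell out the case $r=1$ of Theorem 2. Let
$$w=(\theta_1^\ell-1,\ \theta_2^\ell-1,\ \theta_1+\theta_2-2)^{\mathrm T},$$
and minimize $x$ subject to
$$xI_6+\begin{bmatrix}|w|^2I_3-ww^{\mathrm T}&W\\ W^{\mathrm T}&|w|^2I_3-ww^{\mathrm T}\end{bmatrix}\succeq O\qquad\forall\theta\in[0,\tfrac12]^2.$$
Since $|w|>1$ on this square, the optimal value is zero.

Any exact certificate must involve a row $q$ with $qw=0$ and $q(1,1)\ne0$. One such row is
$$q=(\phi_2,\ \phi_1,\ -\phi_1\phi_2),\qquad\phi_i=1+\theta_i+\dots+\theta_i^{\ell-1}.$$
Its last entry has $\ell^2$ monomials, and the proof of Theorem 2 shows that no such row has fewer. Table I compares the resulting counts.

**TABLE I. Numbers of monomials in the example**

| | Degree $d=2\ell$ | $d=100$ |
|---|---|---|
| Constraint | $\le15$ | $\le15$ |
| Reduced-size bases of [6], shortest arborescence | $\le15\ell+9$ | $\le759$ |
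| Any basis that is exact on some division | $\ge\ell^2$ | $\ge2500$ |

For every even $d\ge32$, these reduced-size bases converge but are never exact. By Corollary 1, their error decays at most polynomially in the number of subregions. In contrast, Theorem 1(b) shows that $U_{12d+1}$ is exact on every sufficiently fine division.

## V. Conclusion

For two parameters and an attained optimum, division makes the SOS approximation with a product weight exact at a basis degree of order $md$. This order is optimal for $m\ge6$ and $d\ge2$, and no corresponding result holds for three parameters. The reduction by Steiner arborescences preserves asymptotic exactness, but it can destroy finite exactness.

The lower-bound examples are singular throughout the parameter region at the optimum, so they make no claim about nondegenerate problems. For two parameters, the worst-case number of basis monomials lies between the orders $md^2$ and $m^2d^2$. Its exact dependence on $m$ remains open.
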